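# Face Lattices of Skew Bisubmodular Polyhedra: A Universality Theorem and Nonrational Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fujishige, Tanigawa, and Yoshida (Discrete Optim., 2014) associated with every rectangle around the origin a class of polytopes, the skew bisubmodular polyhedra, over which a greedy algorithm solves linear optimization. We ask how the face lattices in this class depend on the rectangle, and show that in sufficiently high dimension the dependence can be arbitrarily complicated. In the one-parameter case, a subset of $(0,1]$ is the set of all $\alpha$ for which some fixed lattice is the face lattice of an $\alpha$-bisubmodular polyhedron if and only if it is a finite union of algebraic points and intervals with algebraic endpoints. We also construct skew bisubmodular polyhedra that are not combinatorially equivalent to any rational polytope. For general rectangles in $\mathbb R^n$, the degree of the number field needed to realize such a face lattice is $2^{\Theta(n^2)}$ in the worst case.

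## 1 Introduction

Let $V$ be a finite set. Each $v\in V$ has two opposite *literals* $v^+$ and $v^-$. A *signed set* is a set of literals containing no opposite pair, and $3^V$ denotes the family of all signed sets. For a pair $\boldsymbol\alpha=(\boldsymbol\alpha^+,\boldsymbol\alpha^-)$ of positive vectors, consider the rectangle $R=[-\boldsymbol\alpha^-,\boldsymbol\alpha^+]\subseteq\mathbb R^V$. For $X\in3^V$ let $\chi_X\in R$ have $v$-coordinate $\boldsymbol\alpha^+(v)$ if $v^+\in X$, $-\boldsymbol\alpha^-(v)$ if $v^-\in X$, and $0$ otherwise. The chains of $3^V$ span simplices that triangulate $R$. Hence every $f:3^V\to\mathbb R$ has a unique extension $\widehat f:R\to\mathbb R$ that is affine on each simplex and satisfies $\widehat f(\chi_X)=f(X)$.

Fujishige, Tanigawa, and Yoshida [9] defined *$\boldsymbol\alpha$-bisubmodular* functions by an inequality of submodular type, and proved that this inequality is equivalent to the convexity of $\widehat f$. We take convexity as the definition. The *$\boldsymbol\alpha$-bisubmodular polyhedron* of such a function is the polytope

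$$\mathrm P(f)=\{x\in\mathbb R^V\mid \forall X\in3^V:\ \langle x,\chi_X\rangle\le f(X)-f(\emptyset)\}.\tag{1}$$

We say *skew bisubmodular* when $\boldsymbol\alpha$ is unspecified, and call $r(v)=\boldsymbol\alpha^-(v)/\boldsymbol\alpha^+(v)$ the *skew* of $v$. The choice $\boldsymbol\alpha^+\equiv1$, $\boldsymbol\alpha^-\equiv\alpha$ with a number $\alpha\in(0,1]$ gives the *$\alpha$-bisubmodular* functions of Huber, Krokhin, and Powell [13], and $\alpha=1$ gives the bisubmodular functions.

For a given $\boldsymbol\alpha$, these functions can be minimized in polynomial time by the ellipsoid method [9, 12] and by the combinatorial algorithms of Fujishige and Tanigawa [8]. Their polyhedra are *polybasic* in the sense of [7], that is, every edge vector has at most two nonzero coordinates. This theory gives the impression that the numerical values of the skews have little combinatorial meaning. The vertices of $\mathrm P(f)$ are obtained greedily from the same chains for every $\boldsymbol\alpha$. The operations on signed sets that appear in the inequality of [9] depend only on the ordering of the skews and their reciprocals, and in the one-parameter case they are the same for all $\alpha<1$. It is therefore natural to ask whether, for example, the $\frac12$-bisubmodular polyhedra have the same face lattices as the $\frac13$-bisubmodular ones, or even as the bisubmodular ones.

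We answer this question by a universality theorem (Theorem 10). For any nonempty set $\Sigma\subseteq\mathbb R_{>0}^k$ that is semialgebraic over $\mathbb Q$, there is a face lattice that occurs exactly when $k$ of the skews form a point of $\Sigma$, up to renaming and reflecting coordinates. Its dimension depends on $\Sigma$. This yields a characterization of the sets of values of $\alpha$ at which a face lattice can occur (Corollary 11). Any two values $\alpha\ne\beta$ are distinguished by a face lattice of dimension $O(\log\log(4/|\alpha-\beta|))$ (Corollary 12). Moreover, a point of $\Sigma$ can be computed from *every* convex polytope with that face lattice, whether or not it is skew bisubmodular. Consequently some skew bisubmodular polyhedra, and hence some polybasic polytopes, have no rational realization (Corollary 13). The worst-case degree of the number field needed in $\mathbb R^n$ is $2^{\Theta(n^2)}$ (Corollary 14). Nonrationality is impossible for base polytopes and bisubmodular polyhedra, because their normal fans correspond to faces of rational cones (see [2]).

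The first nonrational polytope is due to Perles (see [10]). Universality theorems were proved by Mnëv [14] for general polytopes, by Richter-Gebert [16] for 4-polytopes, and by Adiprasito, Padrol, and Theran [1] for inscribed polytopes. They rely on Lawrence extensions, which do not respect restrictions on edge directions. From this tradition we borrow the reduction of polynomial conditions to additions and multiplications, and the use of prisms to force lines to be concurrent. The aim of forcing the shape of a face is shared with Dobbins [6]. Our question can also be viewed as one about the Minkowski summands of different realizations of the type B permutahedron. That the summands of a polytope may depend on its realization is classical [17], although the cone of summands is always simplicial for products of simplices [5]. Passing an edge vector along parallelograms, as we do in Section 4, is a standard device in that subject (see [15]).

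We use the following notation. An *orthant* is a signed set of size $|V|$, and $\bar\ell$ is the literal opposite to $\ell$. We write $X+\ell$ for $X\cup\{\ell\}$, $X-v$ for $X$ with its literal of $v$ deleted, and $X^v$ for $X$ with that literal reversed. For $Y\in3^V$ put $R_Y=\operatorname{conv}\{\chi_X\mid X\supseteq Y\}$. These are the faces of $R$. We accordingly speak of an orthant $S$ as a vertex of $R$, of $S-v$ as an edge, and of $S-u-v$ as a square. The function $f_Y(Z)=f(Y\cup Z)$, whose ground set consists of the elements not occurring in $Y$, is the *restriction* of $f$ to $R_Y$.

## 2 Types and Cells

Section 2.1 describes the face lattice of $\mathrm P(f)$ by local inequalities. Section 2.2 relates it to a subdivision of $R$.

### 2.1 Elementary inequalities

The *elementary inequalities* with *bottom* $X$ are

$$f(X+\ell)+f(X+\ell')\ge f(X)+f(X+\ell+\ell'),\tag{2}$$

where $\ell,\ell'$ are literals of two distinct elements not occurring in $X$, and

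$$r(v)f(X+v^+)+f(X+v^-)\ge(1+r(v))f(X),\tag{3}$$

where $v$ is the only element not occurring in $X$. An elementary inequality is *active* if it holds with equality. The *type* of $f$ is the set of indices $(X,\{\ell,\ell'\})$ and $(X,v)$ of its active inequalities, so types can be compared for different $\boldsymbol\alpha$. We call $X$ *loose* if all elementary inequalities with bottom $X$ are strict.

Two maximal chains that differ in exactly one member span simplices with a common *wall*. The two differing members form the left-hand side of an elementary inequality, and $\widehat f$ is affine across the wall if and only if that inequality is active.

Let $F_X$ be the face of $\mathrm P(f)$ on which the inequality for $X$ in (1) is an equality. We use the following results.

**Proposition 1** ([9, Theorems 5, 7, 8, Corollary 6, Lemma 10]). *A function $f$ is $\boldsymbol\alpha$-bisubmodular if and only if it satisfies all elementary inequalities. In that case the following hold.*

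(a) *The support function of $\mathrm P(f)$ agrees with $\widehat f-f(\emptyset)$ on $R$.*

(b) *For each maximal chain, the faces $F_X$ of its members meet in a single vertex, the greedy vertex of the chain. Every vertex arises in this way.*

(c) *$F_X\cap F_Y\subseteq F_{X\cap Y}$ for all $X,Y\in3^V$.*

The next lemma fills in values from the orthants downward. Hirai and Iwamasa [11] construct $k$-submodular relaxations in the same order.

**Lemma 2.** *Let $\mathcal K\subseteq3^V$ be closed under taking supersets, and let $f:\mathcal K\to\mathbb R$ satisfy the elementary inequalities with bottom in $\mathcal K$. Then $f$ has an $\boldsymbol\alpha$-bisubmodular extension for which every signed set outside $\mathcal K$ is loose.*

*Proof.* Treat the sets $X\notin\mathcal K$ in order of decreasing size. The inequalities with bottom $X$ are upper bounds on $f(X)$ in terms of values already chosen. Choose $f(X)$ strictly below all of them. □

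**Lemma 3.** *The face lattice of $\mathrm P(f)$ depends only on the type of $f$. Each face $F_X$ is, after scaling and reflecting coordinates, the product of $\mathrm P(f_X)$ and the base polytope of the submodular function $f-f(\emptyset)$ on the subsets of $X$.*

*Proof.* The normal cone of a vertex is the union of the cones spanned by the maximal chains with that greedy vertex. Since it is convex, these chains are connected through walls. Hence the type determines the partition of the maximal chains according to their greedy vertices. A vertex lies in $F_X$ if and only if its normal cone contains $\chi_X$, that is, if and only if one of its chains contains $X$. Every nonempty face is an intersection of faces $F_X$, which proves the first statement.

For a maximal chain through $X$, the part below $X$ determines the coordinates of the greedy vertex on the elements of $X$, and the part above $X$ determines the other coordinates. The two parts can be chosen independently, and they give the greedy vertices of the two factors. □

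### 2.2 Cells

A *cell* of $f$ is the set of minimizers of $\widehat f(c)-\langle x,c\rangle$ over $c\in R$, for some $x\in\mathbb R^V$. A *boundary cell* is a cell contained in the boundary of $R$. The following are standard properties of convex piecewise linear functions.

- **(C1)** The cells form a polyhedral subdivision of $R$. The maximal cells are obtained by merging simplices across the walls whose inequalities are active.
- **(C2)** The cells of $f$ contained in $R_Y$ are the cells of $f_Y$.
- **(C3)** A nonempty intersection of a cell of $f$ and a cell of $g$ is a cell of $f+g$. If we add an element $v$ on which $f$ does not depend, the product of a cell with $[-\boldsymbol\alpha^-(v),\boldsymbol\alpha^+(v)]$ is a cell.

For $c\in R$ put $\bar c(v)=c(v)/\boldsymbol\alpha^+(v)$ if $c(v)\ge0$, and $\bar c(v)=c(v)/\boldsymbol\alpha^-(v)$ otherwise. For nonempty $A\subseteq V$ let $\gamma_A(X)$ be $1$ if some element of $A$ occurs in $X$, and $0$ otherwise. Then $\widehat\gamma_A(c)=\max_{v\in A}|\bar c(v)|$, so $\gamma_A$ is $\boldsymbol\alpha$-bisubmodular for every $\boldsymbol\alpha$. Its type does not depend on $\boldsymbol\alpha$, since the three values in (3) are either equal or $1,1,0$.

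**Lemma 4.** *Let $f$ be $\boldsymbol\alpha$-bisubmodular, and suppose that $\emptyset$ is loose.*

(a) *$\mathrm P(f)$ is full-dimensional. If $X,Y\ne\emptyset$ and $F_X\cap F_Y\ne\emptyset$, then $X\cap Y\neq\emptyset$.*

(b) *The nonzero normal cones of $\mathrm P(f)$ are the cones over the boundary cells. For every boundary cell $C$, the pyramid $\operatorname{conv}(C\cup\{\mathbf 0\})$ is a cell.*

(c) *If $X\ne\emptyset$ and all subsets of $X$ are loose, then $F_X$ is a facet.*

*Proof.* For small $\epsilon>0$ the function $g=f-\epsilon\gamma_V$ satisfies the elementary inequalities. By Proposition 1(a), $\mathrm P(f)=\mathrm P(g)+\epsilon\mathrm P(\gamma_V)$, and $\mathrm P(\gamma_V)$ is the polar of $R$. Thus $\mathrm P(f)$ is full-dimensional, and each of its maximal normal cones lies in the cone over a facet $R_{\{\ell\}}$. The latter cone contains $\chi_X\neq\mathbf 0$ only if $\ell\in X$. This proves (a).

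The maximal cells are the intersections of the maximal normal cones with $R$. They are therefore pyramids with apex $\mathbf 0$ and base in a facet of $R$, and (b) follows.

In (c), we can increase $f(X)$ slightly and keep all elementary inequalities. For the new function, the greedy vertex of a chain through $X$ violates the old inequality for $X$ in (1) and no other. Hence that inequality is irredundant. □

## 3 An Enlargement with a Rigid Face Lattice

An abstract face lattice records neither which signed set defines a facet nor which segments are parallel. In this section we add elements so that both can be recovered to the extent we need.

Let $f$ be an $\boldsymbol\alpha$-bisubmodular function on $3^U$, where $|U|\ge3$. Put

$$V=U\cup\{z\}\cup\{y_v\mid v\in U\}\cup\{p_1,p_2,p_3\},\qquad n=|V|=2|U|+4\ge10,$$

and extend $\boldsymbol\alpha$ arbitrarily to $V$. Let $Y_0=\{p_1^+,p_2^+,p_3^+\}$. For $X\supseteq Y_0$ define

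$$f^*(X)=f(X|_U)+\gamma_U(X)+\sum_{v\in U}\ \sum_{u\in(U\cup\{z\})\setminus\{v\}}\gamma_{\{u,y_v\}}(X),\tag{4}$$

where $X|_U$ consists of the literals of $X$ on $U$. Call a signed set *ordinary* if it does not contain $Y_0$. By Lemma 2, extend $f^*$ to $3^V$ so that all ordinary sets are loose. We call $f^*$ an *enlargement* of $f$.

An inequality is active for the sum (4) if and only if it is active for every summand. For the first summand it is either an identity or an elementary inequality of $f$. Hence the type of $f^*$, and with it the face lattice of $\mathrm P(f^*)$, depends only on the type of $f$.

### 3.1 Recovering the signed sets

*Switching* an element means exchanging its two literals, together with the two corresponding parameters of the rectangle. This reflects the polyhedron and inverts the skew of the element.

**Lemma 5.** *Let $g$ be a $\boldsymbol\beta$-bisubmodular function on any ground set, and let $\varphi$ be an isomorphism from the face lattice of $\mathrm P(f^*)$ to that of $\mathrm P(g)$.*

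(a) *For some signed set $Z$, the polytope $\mathrm P(g_Z)$ is full-dimensional and affinely isomorphic to $\mathrm P(g)$.*

(b) *If $\mathrm P(g)$ is full-dimensional, then after renaming and switching elements its ground set is $V$, and $\varphi$ maps every facet $F_X$ of $\mathrm P(f^*)$ to the facet $F_X$ of $\mathrm P(g)$.*

*Proof.* By Lemma 4, $\mathrm P(f^*)$ has dimension $n$ and every nonempty ordinary set defines a facet. It thus has at least $3^n-3^{n-3}-1\ge2\cdot3^{n-1}$ facets.

(a) Choose a maximal $Z$ with $F_Z=\mathrm P(g)$. By Lemma 3, $\mathrm P(g)$ is affinely the product of a base polytope, of dimension $d$ say, and $\mathrm P(g_Z)$. The second factor is full-dimensional by the maximality of $Z$, so it has fewer than $3^{n-d}$ facets. The first is the product of the base polytopes of its connected components. If these have $d_i+1$ elements, then $\sum_id_i=d$, and the first factor has at most $\sum_i(2^{d_i+1}-2)<2^{d+1}$ facets. For $1\le d\le n$ we have $2^{d+1}+3^{n-d}<2\cdot3^{n-1}$. Hence $d=0$.

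(b) Each facet of either polytope is defined by a unique signed set, so we regard $\varphi$ as an injective map on these signed sets.

For a literal $\ell$, Lemma 4(c) applied to $f^*_{\{\ell\}}$ shows that the facet $F_{\{\ell\}}$ of $\mathrm P(f^*)$ has at least $3^{n-1}-3^{n-3}-1\ge2\cdot3^{n-2}$ facets. By Lemma 3, a facet $F_X$ of $\mathrm P(g)$ with $|X|=j\ge2$ has fewer than $2^j+3^{n-j}<2\cdot3^{n-2}$ facets. Thus $\varphi$ induces a bijection $\pi$ between the two sets of $2n$ literals.

Let $X$ define a facet of $\mathrm P(f^*)$, and suppose that $\pi(\ell)\in\varphi(X)$. A maximal chain through $\{\pi(\ell)\}$ and $\varphi(X)$ gives a common vertex of their facets. Hence $F_{\{\ell\}}\cap F_X\ne\emptyset$ in $\mathrm P(f^*)$, and $\ell\in X$ by Lemma 4(a). This proves $\varphi(X)\subseteq\pi(X)$.

If $|X|=2$, then $\varphi(X)$ is not a singleton, so $\pi(X)=\varphi(X)$ is a signed set. Thus $\pi$ preserves non-opposite pairs, and by counting it also preserves opposite pairs. After renaming and switching, $\pi$ is the identity and $\varphi(X)\subseteq X$. Injectivity and induction on $|X|$ now give $\varphi(X)=X$ for every nonempty ordinary $X$.

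Finally, let $X\supseteq Y_0$ define a facet, and put $X'=\varphi(X)\subseteq X$. By injectivity $X'\supseteq Y_0$. The sets $X-p_1$ and $X'-p_1$ are nonempty and ordinary. Proposition 1(c) gives $F_{X'}\cap F_{X-p_1}\subseteq F_{X'-p_1}$ in $\mathrm P(g)$, and hence $F_X\cap F_{X-p_1}\subseteq F_{X'-p_1}$ in $\mathrm P(f^*)$. If $\ell\in X\setminus X'$, then the greedy vertex of a chain through $\{\ell\}\subset X-p_1\subset X$ lies in $F_{\{\ell\}}\cap F_{X'-p_1}$. This contradicts Lemma 4(a), so $X'=X$. □

### 3.2 Recovering parallel sides

Let $Q\subseteq\mathbb R^n$ be an arbitrary convex polytope, with an isomorphism $\varphi$ from the face lattice of $\mathrm P(f^*)$ to that of $Q$. The valid inequalities of $Q$ form a pointed cone

$$W=\{(c,b)\in\mathbb R^{n+1}\mid\forall x\in Q:\ \langle c,x\rangle\le b\},$$

whose face lattice is dual to that of $Q$. By Lemma 4(b), $\varphi$ gives an order isomorphism $C\mapsto W_C$ from the boundary cells of $f^*$ to the nonzero proper faces of $W$. In particular, $W_C$ is a cone over a polytope combinatorially equivalent to $C$.

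A *node* is a nonempty $X\in3^U$ such that $\{\chi_X\}$ is a cell of $f$. A *$v$-trapezoid* is a quadrilateral cell of $f$ that lies in a square with directions $u$ and $v$ and has two sides parallel to the $v$-axis, one at $\bar c(u)=0$ and one at $|\bar c(u)|=1$. A cell that is both a $u$-trapezoid and a $v$-trapezoid is called *rectangular*.

**Lemma 6.** *There are distinct vectors $w_X\in\mathbb R^{n+1}$, one for each node $X$, with the following properties.*

(a) *For every boundary cell $C$ of $f$ there is a linear functional $\eta$ with $\eta(w_X)=0$ if $\chi_X\in C$ and $\eta(w_X)>0$ otherwise.*

(b) *Let $X,X',Y',Y$ be the vertices of a $v$-trapezoid in cyclic order, with $XX'$ and $YY'$ parallel to the $v$-axis. Then $w_X-w_{X'}=\lambda(w_Y-w_{Y'})$ for some $\lambda>0$. If the cell is rectangular, then $\lambda=1$.*

(c) *If the vertices of $Q$ have coordinates in a field $\mathbb F\subseteq\mathbb R$, then so do the vectors $w_X$.*

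(d) *If $Q=\mathrm P(g)$ and $\varphi$ are as in the conclusion of Lemma 5(b), then there is $\lambda_0>0$ such that, for every node $X$, the coordinates of $w_X$ on $U$ form the vector $\lambda_0\chi_X$ computed with $\boldsymbol\beta$.*

*Proof.* We use two elementary facts.

First, generators of the four rays of a cone over a quadrilateral satisfy a linear relation that is unique up to scale and has alternating signs. In particular, the planes spanned by two opposite sides meet in a line.

Second, in a cone over a triangular prism, the three planes spanned by the lateral edges contain a common line. Indeed, the three quadrilateral facets span hyperplanes of a four-dimensional space, and the three planes are their pairwise intersections.

(I) *Choice of the vectors.* Consider the face of the rectangle on which all $y_v$ and $p_i$ are at their upper bounds. There $f^*$ equals $f+\gamma_U$ plus a constant, and it does not depend on $z$. The function $f+\gamma_U$ has the same boundary cells as $f$, and $\emptyset$ is loose for it. So by Lemma 4(b) and (C3), for each boundary edge $XX'$ of the subdivision of $f$, the product of $\operatorname{conv}\{\mathbf 0,\chi_X,\chi_{X'}\}$ with the $z$-interval is a boundary cell of $f^*$. This cell is a triangular prism.

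For a node $X$, or for $X=\emptyset$, let $L_X$ be the plane spanned by the face of $W$ that corresponds to the $z$-interval over $\chi_X$. The prism shows that the lines $L_\emptyset\cap L_X$ and $L_\emptyset\cap L_{X'}$ coincide. The graph of the boundary subdivision is connected, so all the planes $L_X$ contain a common line.

By the sign rule for quadrilaterals, this line has a generator $d$ such that

$$d=w_X-w'_X\qquad\text{for every node }X,\tag{5}$$

where $w_X$ and $w'_X$ generate the rays of $W$ corresponding to the upper and lower ends of the $z$-interval over $\chi_X$. The sign of $d$ is fixed by the same requirement at $\emptyset$. Given $d$, equation (5) determines $w_X$ and $w'_X$.

The vectors $w_X$ lie on distinct rays. For (a), take a functional exposing the face of $W$ that corresponds to the copy of $C$ at the upper end of the $z$-interval. For (c), note that all the subspaces involved are defined over $\mathbb F$, and choose $d$ over $\mathbb F$.

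In the situation of (d), $w_X$ and $w'_X$ are multiples of two inequalities of the form (1), with factors $\lambda_X$ and $\lambda'_X$, say. The $p_1$- and $z$-coordinates of (5) show that $\lambda_X-\lambda'_X$ and $\lambda_X\boldsymbol\beta^+(z)+\lambda'_X\boldsymbol\beta^-(z)$ do not depend on $X$. Hence neither does $\lambda_X$.

(II) *Proof of* (b). Let $C$ be a $v$-trapezoid in a square with directions $u,v$. By symmetry assume that $c(u)\ge0$ on $C$. Consider the four-dimensional face over this square in which $z$ and $y_v$ are also free, while the other new elements are at their upper bounds. On this face $f^*$ equals $f+\gamma_{\{u,y_v\}}+\gamma_{\{z,y_v\}}$ plus a constant. By (C2) and (C3),

$$D=\{c\mid (c(u),c(v))\in C,\ \ |\bar c(u)|\le\bar c(y_v),\ \ |\bar c(z)|\le\bar c(y_v)\le1\}$$

is a cell of $f^*$.

The projection of $D$ along the $v$-axis is a pyramid with apex $\mathbf 0$ over a rectangle. The fibers are nondegenerate segments whose endpoints depend affinely on the point. Thus $D$ is combinatorially the product of the pyramid and a segment. Its five edges in direction $v$ give five planes in $\mathbb R^{n+1}$. Each triangular facet of the pyramid gives a prism, and consecutive prisms share two lateral edges. Therefore the five planes contain a common line $\Lambda$.

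Two of these planes are $\operatorname{span}\{w_X,w_{X'}\}$ and $\operatorname{span}\{w'_X,w'_{X'}\}$. By (5), both contain the nonzero vector $w_X-w_{X'}=w'_X-w'_{X'}$, which therefore spans $\Lambda$. The same holds for $w_Y-w_{Y'}$. Hence $w_X-w_{X'}=\lambda(w_Y-w_{Y'})$, and $\lambda>0$ by the sign rule.

If $C$ is rectangular, we also have $w_X-w_Y=\mu(w_{X'}-w_{Y'})$ for some $\mu$. The uniqueness of the linear relation gives $\lambda=\mu=1$. □

## 4 A Universality Theorem

We first describe a semialgebraic set by a program that is linear in its variables. We then store the variables in marginal values of a function, and use active inequalities (3) to multiply them by skews.

### 4.1 Programs

A *program* with parameters $r_1,\dots,r_k$ has variables $x_1,\dots,x_N$, of which the first $I\ge1$ are *inputs*. Each remaining variable is defined by an *instruction*

$$x_l=x_i+x_j\qquad\text{or}\qquad x_l=r_\kappa x_j\qquad(i,j<l).$$

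The program also has a set of *tests* $x_i=x_j$. A *run* is an assignment of positive numbers to the variables that satisfies all instructions and tests. The program *accepts* those $(r_1,\dots,r_k)\in\mathbb R^k_{>0}$ for which a run exists.

A set is *semialgebraic over $\mathbb Q$* if it is defined by a Boolean combination of conditions $p=0$ and $q>0$, where $p$ and $q$ are integer polynomials.

**Lemma 7.** *Every $\Sigma\subseteq\mathbb R_{>0}^k$ that is semialgebraic over $\mathbb Q$ is the set accepted by a program.*

*Proof.* Pass to conjunctive normal form. Replace $p\ne0$ by "$p>0$ or $-p>0$", and replace $q\le0$ by "$q=0$ or $-q>0$". Then multiply together the equations within each clause. Every clause takes the form

$$p=0\ \text{ or }\ q_1>0\ \text{ or }\ \cdots\ \text{ or }\ q_h>0,$$

where we allow $p=1$ and $h=0$. The clause holds if and only if

$$p\cdot(q_1\xi_1+\dots+q_h\xi_h-\xi_0)=0$$

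for some positive $\xi_0,\dots,\xi_h$. Take these as inputs, separately for each clause. Move the monomials with negative coefficients to the right-hand side and add $\xi_0$ to both sides. Each side can now be computed by instructions, and one test compares them. □

### 4.2 The function of a program

Fix a program with nonempty accepted set $\Sigma$, a point $(r_1,\dots,r_k)\in\Sigma$, and a run $x$. We construct a ground set $U\supseteq\{1,\dots,k\}$ depending only on the program. For any $\boldsymbol\alpha$ on $U$ with $r(\kappa)=r_\kappa$ for $1\le\kappa\le k$, we then construct a function $f$ on $3^U$.

**Labels.** Let

$$K=\{1,\dots,k\}\cup\{a_j,b_j\mid1\le j\le I\}\cup\{e_1,e_2,e_3\}.$$

We introduce formal *labels* $m$, each with a literal on $K$ and a value $\operatorname{val}(m)$.

| Label | Range | Literal | Value |
|---|---|---|---|
| $A_j$ | $1\le j\le I$ | $a_j^+$ | $1$ |
| $A'_j$ | $1\le j\le I$ | $a_j^+$ | $1+x_j$ |
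| $E_{h,j}$ | $1\le h\le3$, $0\le j\le N$ | $e_h^+$ | $x_j$, where $x_0=0$ |
| $M^+_\kappa$ | $1\le\kappa\le k$ | $\kappa^+$ | $1$ |
| $M^-_\kappa$ | $1\le\kappa\le k$ | $\kappa^-$ | $-r_\kappa$ |
| $M^+_{l,i}$ | instructions $x_l=r_\kappa x_j$, $i=1,2$ | $\kappa^+$ | $1+ix_j$ |
| $M^-_{l,i}$ | instructions $x_l=r_\kappa x_j$, $i=1,2$ | $\kappa^-$ | $-r_\kappa(1+ix_j)$ |
| $D_\ell$ | literals $\ell$ on $K$ | $\ell$ | $\omega$ |

Here $\omega$ is a large number. For an instruction $x_l=r_\kappa x_j$ we also write $M^\pm_{l,0}$ for $M^\pm_\kappa$. With $\Delta_{h,j}=E_{h,j}-E_{h,0}$, the values satisfy the following *relations*:

$$
\begin{aligned}
&\Delta_{1,j}=\Delta_{2,j},\quad \Delta_{1,j}=\Delta_{3,j}&&(1\le j\le N),\\
&A_j'-A_j=\Delta_{1,j}&&(1\le j\le I),\\
&\Delta_{1,i}+\Delta_{2,j}=\Delta_{3,l}&&(\text{instructions }x_l=x_i+x_j),\\
&M^+_{l,i}-M^+_{l,i-1}=\Delta_{1,j},\quad M^-_{l,i-1}-M^-_{l,i}=\Delta_{1,l}&&(\text{instructions }x_l=r_\kappa x_j,\ i=1,2),\\
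&\Delta_{1,i}=\Delta_{2,j}&&(\text{tests }x_i=x_j).
\end{aligned}\tag{6}
$$

Each relation can be written as

$$\sum_{h=1}^q(m_h-m'_h)=0,\qquad q\in\{2,3\},\tag{7}$$

where $m_h$ and $m'_h$ have the same literal $\ell_h$, and the elements $v_1,\dots,v_q$ of these literals are distinct.

**Gadgets.** Put

$$U=K\cup G\cup H\cup\{o\}\cup\{t_\ell\mid\ell\text{ is a literal on }K\}.$$

The sets $G$ and $H$ are just large enough to give each gadget below its own *address*, an orthant of $G$, and each label its own *code*, an orthant of $H$. There are $O(k+N^2)$ gadgets and labels, so $|U|=O(k+I+\log N)$. A gadget lies in the face of $R$ where $K$ is free, $G$ is fixed by its address, and all other elements have positive literals.

A *half-edge* is a pair $(S,v)$ consisting of an orthant and an element. Its *marginal* is $\partial f(S,v)=f(S)-f(S-v)$. If $v^+\in S$, then inequality (3) for the edge $S-v$ reads

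$$r(v)\,\partial f(S,v)+\partial f(S^v,v)\ge0.$$

Choose $\omega$ so large that an edge in a direction $v\in K$ is loose whenever one of its marginals is $\omega$ and the other is the value of a label.

Some half-edges of the gadgets carry one label each. A label on $(S,v)$ always has as its literal the literal of $v$ in $S$, and its value equals $\partial f(S,v)$. There are three kinds of gadgets.

- **(G1)** The *input gadget* is a whole face with directions $K$. On it, for $X\in3^K$, we put
$$f(X)=|X|+\sum_{j=1}^Ix_j\min\{1,|X\cap\{a_j^+,b_j^+\}|\}.\tag{8}$$
All inequalities (3) on this face are strict. Inequality (2) is strict if $\{\ell,\ell'\}=\{a_j^+,b_j^+\}$ for some $j$, and active otherwise. Let $S_0$ be the vertex of this face that is positive on $K$. Label $(S_0,a_j)$ by $A_j$, $(S_0^{b_j},a_j)$ by $A'_j$, and $(S_0,\kappa)$ by $M^+_\kappa$.

- **(G2)** For each relation (7), take a cycle of $2q$ edges of $R$ that reverses $v_1,\dots,v_q,v_1,\dots,v_q$ in this order. One of its two $v_h$-edges is traversed toward $\ell_h$, and the other away from $\ell_h$. Label their halves on the side of $\ell_h$ by $m_h$ and $m'_h$, respectively, and label both remaining halves by $D_{\bar\ell_h}$. By (7), the prescribed changes of $f$ around the cycle sum to zero. So $f$ can be defined on the vertices and edges of the cycle with these marginals. All its edges are loose.

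- **(G3)** For each pair $(M^+_\kappa,M^-_\kappa)$, and each pair $(M^+_{l,i},M^-_{l,i})$ with $i=1,2$, take a single edge in the corresponding direction $\kappa$. Put the two labels on its halves and define $f$ accordingly. Inequality (3) is active for this edge.

**Wires.** We next connect the half-edges that carry the same label. Let $m$ be a label with literal $\ell$ on the element $v$. A *terminal* of $m$ is an orthant $S$ such that $(S,v)$ carries $m$.

Let $\Gamma_m$ be the set of orthants $S$ that contain $\ell$, $t_\ell^-$, and $t_{\ell'}^+$ for all $\ell'\ne\ell$, and that satisfy one of the following:

1. $o^+\in S$, and $S$ agrees on $K\cup G$ with a terminal of $m$;
2. $o^-\in S$, and $S$ agrees on $H$ with the code of $m$.

The orthants of the second kind are the vertices of a face of $R$. From an orthant of the first kind we reach this face by changing $H$ to the code and then reversing $o$. Thus $\Gamma_m$ induces a connected subgraph of the graph of $R$. Choose a spanning tree of this subgraph, and attach each terminal as a leaf by its edge in direction $t_\ell$. Call the resulting tree $T_m$.

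The sets $\Gamma_m$ and $\Gamma_m^v=\{S^v\mid S\in\Gamma_m\}$, taken over all labels $m$, are pairwise disjoint and contain no vertex of a gadget. Indeed, the elements $t_\ell$ separate labels with different literals from each other and from the gadgets, while distinct labels with the same literal have different terminals and different codes.

For $S\in\Gamma_m$ put

$$f(S-v)=0,\qquad f(S)=\operatorname{val}(m),\qquad f(S^v)=\omega.$$

The edge $S-v$ is then loose, and $\partial f(S,v)=\operatorname{val}(m)$ holds at every vertex $S$ of $T_m$.

For each edge $\{S,S^u\}$ of $T_m$, call $Z=S-u-v$ a *wire square*. Each of its two edges $S-u$ and $S^v-u$ has an end in $\Gamma_m\cup\Gamma_m^v$. Hence they belong to no gadget and to no other wire square, and their values are still free. The four inequalities with bottom $Z$ are

$$f(Z)\le f(S-u)-\operatorname{val}(m),\qquad f(Z)\le f(S^v-u)-\partial f\big((S')^v,v\big),\tag{9}$$

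each taken for both $S'\in\{S,S^u\}$. First choose $f(S^v-u)$ so that this edge is loose. Then choose $f(S-u)$ very small and put $f(Z)=f(S-u)-\operatorname{val}(m)$. The edge $S-u$ is loose, the two inequalities on the left of (9) are active, and the two on the right are strict.

The family on which $f$ is now defined is closed under taking supersets. Complete $f$ by Lemma 2. We have specified for every elementary inequality whether it is active or strict, and the specification involves neither $\boldsymbol\alpha$ nor the run. Fixing the addresses, codes, cycles, edges and trees once and for all, we obtain the following.

**Lemma 8.** *For every $\boldsymbol\alpha$ on $U$ with $(r(1),\dots,r(k))\in\Sigma$, the function $f$ is $\boldsymbol\alpha$-bisubmodular, and its type depends only on the program.* □

### 4.3 Reading the skews from a realization

Let $f^*$ be an enlargement of $f$, and let $\mathcal L$ be the face lattice of $\mathrm P(f^*)$. Take any polytope $Q\subseteq\mathbb R^n$ with face lattice $\mathcal L$, and let $w_X$ be the vectors of Lemma 6.

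**Lemma 9.** *For each label $m$, with element $v$, the vector $\delta(m)=w_{S-u}-w_{S-u-v}$ is the same for all edges $\{S,S^u\}$ of $T_m$. Moreover, there is a point $\rho\in\Sigma$ such that*

$$\delta(M_\kappa^-)=-\rho_\kappa\,\delta(M_\kappa^+)\ne\mathbf 0\qquad(1\le\kappa\le k).\tag{10}$$

*Proof.* (I) *Wires.* A wire square $Z=S-u-v$ is divided into eight triangles around its center. The walls leading to its corners correspond to the inequalities (9). The walls leading to the points on its four edges correspond to the inequalities (3) for those edges.

By (C1) and (C2), if $S-v$ is loose, then $S$, $S-v$, $Z$, $S-u$ are the vertices of a rectangular cell. Otherwise $S-v$ is a gadget (G3), and $S$, $S^v$, $Z$, $S-u$ are the vertices of a $v$-trapezoid. In these two cases Lemma 6(b) gives, respectively,

$$w_{S-u}-w_Z=w_S-w_{S-v}\qquad\text{and}\qquad w_{S-u}-w_Z=\lambda(w_S-w_{S^v})\ \text{ with }\lambda>0.\tag{11}$$

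The second case occurs only at leaves of $T_m$. Hence $\delta(m)$ is well defined, and it is nonzero because the vectors $w_X$ are distinct.

By (11), $\delta(m)=w_S-w_{S-v}$ for every half-edge $(S,v)$ labeled $m$ in (G1) or (G2). Summing around the cycles (G2), we see that the vectors $\delta(m)$ satisfy all relations (6). For the two labels of a gadget (G3), equation (11) shows that their vectors are negative multiples of each other. In particular, (10) defines positive numbers $\rho_\kappa$.

Put $s_j=\delta(E_{1,j})-\delta(E_{1,0})$. We shall find a linear functional that maps $s_1,\dots,s_N$ to a run with parameters $\rho$.

(II) *Inputs.* Apply (C3) to the summands of (8). It shows that the points of the input gadget with $c\ge0$ on $K$ and $\bar c(a_j)=\bar c(b_j)$ for all $j$ form a cell. Let $\eta$ be the functional of Lemma 6(a) for this cell. The cell contains the points of $S_0$ and $S_0-\kappa$, so

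$$\eta(\delta(M^+_\kappa))=0.\tag{12}$$

Fix $j\le I$ and write $a=a_j$, $b=b_j$. By (C1) and (C2), the sets $S_0^b$, $S_0^b-a$, $S_0-a-b$, $S_0-b$ are the vertices of a rectangular cell. Hence $\delta(A_j')=w_{S_0-b}-w_{S_0-a-b}$, and

$$s_j=\delta(A_j')-\delta(A_j)=w_{S_0-a}+w_{S_0-b}-w_{S_0}-w_{S_0-a-b}.$$

The functional $\eta$ is positive on the first two vectors on the right and vanishes on the last two. Thus $\eta(s_j)>0$ for every input.

(III) *Instructions and tests.* We prove by induction on $l$ that $\eta(s_l)>0$ and that $s_l$ obeys its instruction with parameters $\rho$. For an addition this follows directly from (6).

Consider an instruction $x_l=r_\kappa x_j$, and put $d=\delta(M^+_\kappa)$. By (6),

$$\delta(M^+_{l,i})=d+is_j,\qquad\delta(M^-_{l,i})=-\rho_\kappa d-is_l\qquad(i=1,2).$$

The gadgets (G3) therefore give positive numbers $\sigma_1,\sigma_2$ with

$$s_l=(\sigma_1-\rho_\kappa)d+\sigma_1s_j,\qquad 2s_l=(\sigma_2-\rho_\kappa)d+2\sigma_2s_j.$$

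The vectors $d$ and $s_j$ are linearly independent, because $d\ne\mathbf 0$, $\eta(d)=0$ by (12), and $\eta(s_j)>0$. Comparing the coefficients of $s_j$ gives $\sigma_1=\sigma_2$. Comparing those of $d$ then gives $\sigma_1=\rho_\kappa$. Hence $s_l=\rho_\kappa s_j$, as required.

Finally, (6) gives $s_i=s_j$ for every test $x_i=x_j$. Thus $(\eta(s_1),\dots,\eta(s_N))$ is a run, and $\rho\in\Sigma$. □

We are ready to state the main theorem.

**Theorem 10.** *Let $\Sigma\subseteq\mathbb R^k_{>0}$ be nonempty and semialgebraic over $\mathbb Q$. Then there are a finite set $V\supseteq\{1,\dots,k\}$ and a lattice $\mathcal L$ with the following properties.*

(a) *For every $\boldsymbol\alpha$ on $V$ with $(r(1),\dots,r(k))\in\Sigma$, some full-dimensional $\boldsymbol\alpha$-bisubmodular polyhedron has face lattice $\mathcal L$.*

(b) *If a skew bisubmodular polyhedron on any ground set has face lattice $\mathcal L$, then after switching some elements there are $k$ distinct elements whose skews form a point of $\Sigma$.*

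(c) *If any convex polytope with face lattice $\mathcal L$ has all its vertex coordinates in a field $\mathbb F\subseteq\mathbb R$, then $\Sigma\cap\mathbb F^k\ne\emptyset$.*

*If $\Sigma$ is accepted by a program with $I$ inputs and $N$ variables, we can take $|V|=O(k+I+\log N)$.*

*Proof.* Take a program for $\Sigma$ by Lemma 7, and construct $V$ and $\mathcal L$ as above. Part (a) follows from Lemmas 3 and 8, since the type of an enlargement depends only on the type of $f$. The bound on $|V|$ follows from $|V|=2|U|+4$.

For (b), Lemma 5 reduces the claim to a full-dimensional $\boldsymbol\beta$-bisubmodular polyhedron on $V$ to which Lemma 6(d) applies. The $\kappa$-coordinates of $\delta(M_\kappa^+)$ and $\delta(M_\kappa^-)$ are then $\lambda_0\boldsymbol\beta^+(\kappa)$ and $-\lambda_0\boldsymbol\beta^-(\kappa)$. Hence the point $\rho\in\Sigma$ of Lemma 9 satisfies $\rho_\kappa=\boldsymbol\beta^-(\kappa)/\boldsymbol\beta^+(\kappa)$.

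For (c), project onto a suitable set of coordinates to make the polytope full-dimensional. Lemma 6(c) and (10) then give $\rho\in\mathbb F^k$. □

## 5 Dependence on the Skew and Nonrationality

We begin with the one-parameter case. For a lattice $\mathcal L$, let $\Sigma(\mathcal L)$ be the set of $\alpha\in(0,1]$ such that some $\alpha$-bisubmodular polyhedron, on any ground set, has face lattice $\mathcal L$.

**Corollary 11.** *A subset of $(0,1]$ equals $\Sigma(\mathcal L)$ for the face lattice $\mathcal L$ of some polytope if and only if it is a finite union of algebraic points and intervals with algebraic endpoints.*

*Proof.* The sets described are exactly the subsets of $(0,1]$ that are semialgebraic over $\mathbb Q$.

Let $\mathrm P(f)$ have dimension $d$. Its edge vectors have support of size at most two [9, Section 3], so at most $2d$ coordinates are nonconstant on it. If $x(v)$ is constant, then $\mathrm P(f)=F_{\{v^+\}}$, and Lemma 3 lets us delete $v$. Thus only ground sets of size at most $2d$, and hence only finitely many types, are relevant to a face lattice of dimension $d$. By the Tarski–Seidenberg theorem, the set of $\alpha$ for which a given type occurs is semialgebraic over $\mathbb Q$. This proves necessity. It also shows that $\Sigma(\mathcal L)=\emptyset$ for a polygon with sufficiently many sides.

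For a nonempty $\Sigma\subseteq(0,1]$, apply Theorem 10 with $k=1$. Part (a) gives $\Sigma\subseteq\Sigma(\mathcal L)$. If $\alpha\in\Sigma(\mathcal L)$, part (b) gives $\alpha\in\Sigma$ or $1/\alpha\in\Sigma$, and in the latter case $\alpha=1/\alpha=1$. □

For example, there is a face lattice that occurs for every $\alpha<1$ but belongs to no bisubmodular polyhedron, and there is another that occurs only for $\alpha=\frac12$.

The upper bounds below rest on one observation. For $|V|=n$, write the elementary inequalities as $B(r)f\ge0$. The matrix $B(r)$ has $3^n$ columns and $2^{O(n)}$ rows, and its entries are integer polynomials of degree at most one in the skews. The signs of the minors of a matrix determine the sign vectors in its column space [4]. Hence the set of types that occur is determined by the signs of $2^{2^{O(n)}}$ integer polynomials in $r$, each of degree at most $3^n$.

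Let $\mathcal F_n(\alpha)$ be the set of face lattices of $\alpha$-bisubmodular polyhedra in $\mathbb R^n$, up to isomorphism. Adding an element on which $f$ does not depend shows that $\mathcal F_n(\alpha)\subseteq\mathcal F_{n+1}(\alpha)$.

**Corollary 12.** *For distinct $\alpha,\beta\in(0,1]$, there is an $\alpha$-bisubmodular polyhedron in $\mathbb R^n$, with $n=O(\log\log(4/|\alpha-\beta|))$, that is combinatorially equivalent to no $\beta$-bisubmodular polyhedron. As $n\to\infty$, the number of distinct sets $\mathcal F_n(\alpha)$, $\alpha\in(0,1]$, is $2^{2^{\Theta(n)}}$.*

*Proof.* Choose positive integers $a$ and $b=O(\log(4/|\alpha-\beta|))$ such that $a/2^b$ lies strictly between $\alpha$ and $\beta$. With inputs $x_1,x_2$, the conditions $r>a/2^b$ and $r<a/2^b$ are expressed by

$$2^brx_1=ax_1+x_2\qquad\text{and}\qquad2^brx_1+x_2=ax_1,$$

respectively. Repeated doubling computes both sides with $O(b)$ variables. The condition $r\le1$ needs $O(1)$ further variables. Apply Theorem 10, as in Corollary 11, to whichever of $(0,a/2^b)$ and $(a/2^b,1]$ contains $\alpha$. This gives $n=O(\log(b+1))$.

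It follows that the $2^b$ numbers $a/2^b\in(0,1]$ give distinct sets $\mathcal F_n$ for some $b=2^{\Omega(n)}$. Conversely, the nonzero minors of $B(\alpha)$ have $2^{2^{O(n)}}$ roots in total, and $\mathcal F_n(\alpha)$ is constant on every interval that contains no root. □

We turn to realizations by arbitrary polytopes.

**Corollary 13.** *For every positive real algebraic number $\theta$ there is a skew bisubmodular polyhedron, with all skews but one equal to $1$, such that the vertex coordinates of every combinatorially equivalent polytope generate a field containing $\theta$. In particular, some polybasic polytopes are not combinatorially equivalent to any rational polytope.*

*Proof.* Apply Theorem 10(a) and (c) to $\Sigma=\{\theta\}$. □

Let $d(n)$ be the least $d$ such that every skew bisubmodular polyhedron in $\mathbb R^n$ is combinatorially equivalent to a polytope whose vertex coordinates lie in a real number field of degree at most $d$.

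**Corollary 14.** *As $n\to\infty$, we have $d(n)=2^{\Theta(n^2)}$.*

*Proof.* Put $t=2^k$, and let $\Sigma$ consist of the positive solution of $r_1^t=2$ and $r_{\kappa+1}^t=r_\kappa$ for $1\le\kappa<k$. Multiplying these equations by a single input gives a program with $O(k2^k)$ variables. Theorem 10 therefore applies with $|V|=O(k)$. The number $r_k=2^{1/t^k}$ has degree $t^k=2^{k^2}$ by Eisenstein's criterion. Since $d(n)$ is nondecreasing, Theorem 10(c) gives the lower bound.

For the upper bound we use the following fact [3, Chapter 13]. A nonempty subset of $\mathbb R^n$ defined by sign conditions on integer polynomials of degree at most $t\ge2$ contains a point whose coordinates generate a number field of degree $t^{O(n)}$.

Given $f$ with skews $r$, this fact yields positive skews $r'$, lying in a field $\mathbb F$ of degree $(3^n)^{O(n)}$, such that all minors of $B(r')$ have the same signs as those of $B(r)$. The type of $f$ then occurs for $\boldsymbol\alpha^+\equiv1$ and $\boldsymbol\alpha^-=r'$. It is described by linear equations and strict linear inequalities over $\mathbb F$, so some $\mathbb F$-valued function has this type. The greedy vertices of that function lie in $\mathbb F^n$, and Lemma 3 completes the proof. □

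## 6 Concluding Remarks

The face lattices of skew bisubmodular polyhedra can impose any condition on the skews that is semialgebraic over $\mathbb Q$ (Theorem 10). In particular, the face lattices of the $\alpha$-bisubmodular polyhedra determine $\alpha$. The active inequalities (3) are the source of this dependence. If none of them is active, then adding a large multiple of $|X|$ to $f(X)$ realizes the same type for any other $\boldsymbol\alpha$.

The dimension in Theorem 10 must grow with $\Sigma$, since only finitely many face lattices occur in each dimension. We have not optimized the constants, and we do not know the least dimension of a nonrational skew bisubmodular polyhedron. Polybasic polytopes have infinitely many face lattices already in the plane, so it remains possible that they satisfy a universality theorem in a fixed dimension.
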